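# The Price of a Search Space: Sample Complexity of $\mathcal{HC}$-Search

Claude

*Autonomous unpublished manuscript*

## Abstract

$\mathcal{HC}$-Search predicts a structured output by generating candidates with a learned heuristic and selecting among them with a learned cost function. Its search spaces are compared by the depth at which they contain the target. We ask what a search space costs in training examples, and give tight answers for greedy search with $d$ features, $T$ positions and $q$ labels. With chain features, the limited discrepancy space needs $\Theta(d\log(Tq))$ examples if its recurrent classifier reads one previous label. If the classifier reads two, it needs $\Theta(dT\log q)$, even when every target lies within depth two. Introducing discrepancies from left to right preserves all target depths and restores the logarithmic bound. For arbitrary features in this ordered space, every learner that returns one heuristic and one cost function needs $\Omega(dT\log q)$ examples. A learner that returns a second heuristic, and stops searching when the two disagree, attains the optimal $\Theta(d\log(Tq))$.

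## 1. Introduction

We consider structured prediction by search over complete outputs. In the $\mathcal{HC}$-Search framework of Doppa, Fern, and Tadepalli (2014), a heuristic $\mathcal H$ steers a time-bounded search, and a cost function $\mathcal C$ chooses one of the outputs encountered. In part-of-speech tagging, for example, each search state is a tagging of the whole sentence.

The designer must choose the search space. In the flipbit space, a move changes one label. In the limited discrepancy search (LDS) space, a move fixes one label and lets a recurrent classifier revise those that follow. Doppa et al. measure the quality of a space by its expected target depth, and prefer the LDS space on this ground.

The search space also determines which predictors a given set of features can express, and therefore how much data is needed to learn them. Existing guarantees for the framework avoid this issue by assuming that the heuristic can imitate a search guided by the true loss. A good pair $(\mathcal H,\mathcal C)$ need not behave that way. This suggests a question: *if we know only that a good pair exists, how many examples does each search space require?*

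We show that small target depth does not keep this number small. It depends on whether the effect of a new discrepancy can pass through an earlier one. We also find a counterpart to the original argument for using two functions instead of one. Two functions can represent a predictor that takes three functions to learn from few examples.

### 1.1 Summary of Contributions

Table 1 gives the worst-case sample complexity at constant accuracy and confidence. It uses $T$ search steps, the time bound that Doppa et al. recommend.

| Search space | Classifier window | Heuristic features | Best learner returning $(\mathcal H,\mathcal C)$ | Best learner of any kind |
|---|---|---|---|---|
| LDS | 0 (flipbit) or 1 | constant order | $\Theta(d\log Tq)$ | $\Theta(d\log Tq)$ |
| LDS | 2 or more | constant order $\ge1$ | $\Theta(dT\log q)$ | $\Theta(dT\log q)$ |
| Ordered | constant | constant order | $\Theta(d\log Tq)$ | $\Theta(d\log Tq)$ |
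| Ordered | any | arbitrary | $\Theta(dT\log q)$ | $\Theta(d\log Tq)$ |

Table 1: Examples needed when some linear pair has zero error ($d\ge3$, $T\ge5$, $q\ge4$).

Our contributions are as follows: 1) We locate a sharp threshold between windows one and two (Theorems 1 and 2); 2) We show that ordering the discrepancies can give an exponential saving on the same tasks, with the same features and classifier (Theorem 3); 3) We prove that for arbitrary features, two functions are statistically insufficient even if they are nonlinear (Theorem 4); 4) We give a three-function learner that attains the optimal bound and tolerates noise (Theorem 5).

Section 2 sets up the problem. Section 3 compares the search spaces, and Section 4 presents the new learning approach. Sections 5 and 6 discuss related and future work. The lower-bound constructions are in the Appendix.

## 2. $\mathcal{HC}$-Search Framework

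In this section, we define the predictors and search spaces, and then collect the tools used in the analysis.

### 2.1 Problem Setup

An output is a sequence $y=(y_1,\dots,y_T)$ over $q\ge2$ labels. Feature functions $\Phi_{\mathcal H}$ and $\Phi_{\mathcal C}$ map input-output pairs to $\mathbb R^d$, with zero padding if necessary. A *linear pair* $(u,v)$ has $\mathcal H=u\cdot\Phi_{\mathcal H}$ and $\mathcal C=v\cdot\Phi_{\mathcal C}$. A feature function has *order $k$* if
$$\Phi(x,y)=\sum_{i=1}^T\phi(x,i,y_{i-k},\dots,y_i),$$
where positions outside the sequence are omitted. Features over label pairs and triples have order two. A recurrent classifier $h$ has *window $r$* if its prediction at position $i$ depends only on $x$, $i$ and $y_{i-r},\dots,y_{i-1}$.

The learner knows the features, the classifier and the time bound. It receives $m$ independent examples $(x,y^*)$ from an unknown distribution. The *error* of a predictor is the probability that its output differs from $y^*$. We write $\eta$ for the infimum of the errors of linear pairs, and call the distribution *realizable* if some linear pair has error zero. We make the usual measurability assumptions.

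### 2.2 Search Spaces and Search Strategy

A state of the **LDS space** is a set of discrepancies $(i,a)$, each of which *pins* position $i$ to label $a$. The output of a state is computed from left to right, using $h$ at unpinned positions. The initial state has no pins. A move $(i,a)$ pins position $i$ to a label $a$ different from its current label. As in Doppa et al. (2014, Appendix A.3), a move may override an earlier pin. Window zero gives the flipbit space.

The **ordered space** allows a move only if it lies to the right of all existing pins.

Greedy search runs for $\tau$ steps, or until no move is available. Each step generates all successors of the current state and moves to the one with least $\mathcal H$. Ties go to the earlier position, as in Doppa et al., and then to the earlier label in a fixed order. The candidate set $\mathcal Y_u(x)$ consists of the initial output and all generated outputs. The prediction is the candidate with least $\mathcal C$, with ties going to the one generated first.

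Ordering loses nothing in search space quality.

**Proposition 1.** *The ordered space is a tree that contains each output exactly once, at the same depth as its minimum depth in the LDS space.*

*Proof.* Let $D(y)$ contain $(i,y_i)$ whenever $y_i$ differs from the prediction of $h$ on $y_1,\dots,y_{i-1}$. Every state with output $y$ contains $D(y)$, so it has depth at least $|D(y)|$. Adding the elements of $D(y)$ from left to right reaches $y$ in both spaces. In the ordered space, each pin contradicts $h$ when it is added, and later moves leave the labels before it unchanged. Hence $D(y)$ is the only state with output $y$, and its pins can be added in only one order. □

### 2.3 Learning Complexity

We say that a learner has *rate $\kappa$* if, for every distribution, $m\ge2d$ and $\delta\in(0,1)$, its error is with probability at least $1-\delta$ at most
$$\eta+O(\sqrt{\eta\gamma}+\gamma),\qquad \gamma=\frac{\kappa+d\ln(m/d)+\ln(1/\delta)}{m}.$$
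In the realizable case, $O((\kappa+d\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ examples then give error $\epsilon$. Our upper bounds use two standard facts.

**(F1)** Any $N\ge d$ linear forms on $\mathbb R^d$ have at most $\sum_{s\le d}2^s\binom Ns\le(2eN/d)^d$ sign patterns in $\{-,0,+\}^N$.

**(F2)** Suppose a class of $\{0,1\}$-valued losses has at most $\Pi$ patterns on any $2m$ examples, and has infimal risk $\eta'$. With probability at least $1-\delta$, every empirical minimizer has risk at most $\eta'+O(\sqrt{\eta'\gamma'}+\gamma')$, where $\gamma'=\ln(2\Pi/\delta)/m$ (Boucheron, Bousquet, & Lugosi, 2005, Section 5.1).

A prediction is determined by how $\mathcal H$ and $\mathcal C$ compare the $q^{2T}$ pairs of outputs. By these two facts, minimizing training error over linear pairs always has rate $dT\log q$. This gives the upper bounds in Table 1 that are linear in $T$.

Our lower bounds use the usual argument about unobserved bits. Throughout, $0<\epsilon\le1/24$ and $\lambda=8\epsilon$.

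**Lemma 1.** *For $\omega\in\{0,1\}^N$, let $\mathcal D_\omega$ be the following distribution. With probability $\lambda$, it draws a uniform index $\nu$ and returns an example determined by $(\nu,\omega_\nu)$. Otherwise it draws from a fixed background distribution. Suppose that each predictor $f$ available to the learner has a string $\omega'(f)$ such that, for all $\omega$,*
$$\operatorname{err}_{\mathcal D_\omega}(f)\ge\frac{\lambda}{N}\,\bigl|\{\nu:\omega'_\nu(f)\ne\omega_\nu\}\bigr|.$$
*If $m\le N/(16\epsilon)$, then for some $\omega$ the learner's error exceeds $\epsilon$ with probability at least $1/7$.*

*Proof.* Draw $\omega$ uniformly. Each index goes undrawn with probability at least $1-m\lambda/N\ge1/2$, and its bit is then independent of the learner's output. The fraction $Z$ of wrong bits therefore has mean at least $1/4$. Since $Z\le1$, we have $\Pr[Z>1/8]\ge1/7$. Some fixed $\omega$ attains this probability. □

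In this situation we say that the learner *needs* $\Omega(N/\epsilon)$ examples.

Call $N$ inputs *shattered* if there are two outputs $y^0\ne y^1$ such that linear pairs realize all $2^N$ assignments of these outputs to the inputs. Lemma 1 then applies to every learner. The $\nu$th input has target $y^{\omega_\nu}$, and $\omega'_\nu(f)$ records whether $f$ predicts $y^1$ on it. The background is one input with zero features, whose target is its initial output.

## 3. Sample Complexity of the Search Spaces

We first identify the spaces in which a long search is statistically cheap, and then show that the condition on the window is sharp.

### 3.1 Window One and Ordered Discrepancies

With window one, a single move may rewrite almost the whole output. Nevertheless, its effect on the features has a short description.

**Theorem 1.** *Let $\Phi_{\mathcal H}$ have order $k$, and let $\Phi_{\mathcal C}$ be arbitrary. Minimizing training error over linear pairs has rate*

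*(a) $d\,(\log(T\tau)+(k+1)\log q)$ in the LDS space with window at most one;*

*(b) $d\,(\log T+(\max(r,k)+1)\log q)$ in the ordered space with window $r$.*

*Proof.* Fix $x$. Call the change in $\Phi_{\mathcal H}$ caused by a move its *increment*. We bound the number $K$ of distinct increments over all states and moves.

For (a), consider a move $(i,a)$ from a state with output $y$. Let $i'$ be the first pinned position after $i$, or $T+1$ if there is none. Labels before $i$ do not change. Labels from $i'$ onward do not change either, since $y_{i'}$ is pinned and $h$ reads at most one previous label. On positions $i,\dots,i'-1$, the old labels are determined by $y_i$ and the new ones by $a$. The increment is therefore determined by
$$i,\quad i',\quad a,\quad (y_{i-k},\dots,y_i),\quad (y_{i'},\dots,y_{i'+k-1}),$$
so $K\le T^2q^{2k+2}$.

For (b), no position from $i$ onward is pinned before the move. The increment is determined by $i$, $a$ and the $\max(r,k)$ labels before $i$. Thus $K\le Tq^{\max(r,k)+1}$. The search ends within $T$ steps, so we may take $\tau\le T$.

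In both cases, greedy search only compares increments. By induction on the steps, the signs of $K^2$ linear forms in $u$ determine the whole trajectory. Given the trajectory, there are at most $\tau Tq$ candidates, so the signs of $(\tau Tq)^2$ forms in $v$ determine the prediction. By (F1), the number of prediction vectors on $2m$ inputs is at most
$$(4emK^2/d)^d\,\bigl(4em(\tau Tq)^2/d\bigr)^d.$$
The theorem follows from (F2). □

The logarithm is necessary, as we show in Appendix D.

**Proposition 2.** *Let $d\ge3$, $T\ge5$ and $\tau\ge2$. In either space, there is a problem with window zero and heuristic features of order zero on which every learner needs $\Omega(d\log(Tq)/\epsilon)$ examples.*

### 3.2 Window Two

With window two, the effect of a move can pass a pinned position. An increment can then depend on all earlier decisions. The following theorem, proved in Appendix B, shows that this makes pairwise features as expensive as unrestricted ones.

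**Theorem 2.** *Let $d\ge2$, $q\ge4$ and $\min(\tau,T)\ge4$. There are a classifier with window two and features of order one for which every learner needs*
$$\Omega\bigl(d\min(\tau,T)\log q\,/\,\epsilon\bigr)$$
*examples on distributions realizable in the LDS space. All targets in these distributions have depth at most two.*

Depth two is the smallest possible. If all targets have depth at most one, they are generated in the first step. A perfect cost function remains perfect when restricted to that step, and (F1) and (F2) give rate $d\log(Tq)$ for learning one.

One might regard Theorem 2 as the fair price of a more expressive class. The next result, also proved in Appendix B, shows that the price can be incurred on tasks that do not need the extra expressiveness.

**Theorem 3.** *Let $d\ge2$, $q\ge4$, and let $\tau$ be even with $4\le\tau\le T$. There are a classifier with window two, features with $\Phi_{\mathcal H}$ of order one, and a family of distributions realizable in both spaces, such that:*

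*(a) every learner that returns a linear pair for the LDS space needs $\Omega(d\tau\log q/\epsilon)$ examples;*

*(b) minimizing training error in the ordered space has rate $d\log(Tq)$.*

## 4. Learning Approach for Arbitrary Features

A main attraction of output space search is that its features may depend on the whole output. Theorem 1 does not cover such heuristic features, or classifiers with long memory. Below, we show that ordering still yields a logarithmic rate, provided that we change the form of the predictor.

### 4.1 Two Functions Are Not Enough

In the ordered space, a target reveals the path that leads to it. It does not reveal where the search should go afterward. The heuristic must still go somewhere, and it may uncover a wrong output of low cost. Appendix C shows that learning to avoid such outputs is expensive.

**Theorem 4.** *Let $d\ge2$, $q\ge3$ and $\min(\tau,T)\ge2$. There are features and a family of distributions realizable in the ordered space on which every learner that returns a pair $(\mathcal H,\mathcal C)$ needs $\Omega(d\min(\tau,T)\log q/\epsilon)$ examples. This holds even if the learner chooses its own time bound, and $\mathcal H$ and $\mathcal C$ may be arbitrary functions of the vector $(\Phi_{\mathcal H},\Phi_{\mathcal C})$.*

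### 4.2 Search with a Second Heuristic

A *triple* $(u_1,u_2,v)$ runs greedy search for as long as the heuristics $u_1$ and $u_2$ choose the same move, up to the time bound. It returns the least-cost output generated. In a tree, its candidate set is exactly $\mathcal Y_{u_1}(x)\cap\mathcal Y_{u_2}(x)$. Prediction costs one extra inner product per candidate.

Algorithm 1 learns a triple in two stages. The first stage considers only whether targets are generated. The first heuristic then confines the search to one path, so that the second matters only along that path.

> **Algorithm 1** Learning with Two Heuristics
>
> **Input:** training examples, search space, time bound $\tau$
> **Output:** a triple $(u_1,u_2,v)$
>
> 1. Split the examples into halves $S_1$ and $S_2$.
> 2. For each pattern $\bigl(\mathbf 1[y^*\in\mathcal Y_u(x)]\bigr)_{(x,y^*)\in S_1}$ attained by some $u\in\mathbb R^d$, put one such $u$ into a set $U$.
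> 3. Return a triple in $U\times\mathbb R^d\times\mathbb R^d$ with the fewest errors on $S_2$.

**Theorem 5.** *Suppose that the search space of each input is a tree with branching factor at most $b$ and no repeated output. Then Algorithm 1 has rate $d\log(2b\tau)$ for all features. In particular, it has rate $d\log(Tq)$ in the ordered space of any recurrent classifier.*

*Proof.* Let $\gamma$ be as in Section 2.3, with $\kappa=d\log(2b\tau)$.

*The first stage covers every heuristic.* An output $y$ at depth $t\in\{1,\dots,\tau\}$ is generated exactly when the first $t-1$ moves follow the unique path to its parent. The root is always a candidate, and no other output is. Hence the event $y\in\mathcal Y_u(x)$ is determined by the signs of at most $b\tau$ linear forms in $u$, which depend only on $(x,y)$. By (F1), these events have at most $(2emb\tau/d)^d$ patterns on $m$ examples. This also bounds $|U|$.

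Fix a pair $(u^*,v^*)$ with error at most $\eta+1/m$. Let $u^\circ\in U$ have the same pattern as $u^*$ on $S_1$. Apply (F2) to the losses
$$\bigl|\mathbf 1[y^*\in\mathcal Y_u(x)]-\mathbf 1[y^*\in\mathcal Y_{u^*}(x)]\bigr|,\qquad u\in\mathbb R^d.$$
Their least risk is zero, and $u^\circ$ is an empirical minimizer. Thus, with probability at least $1-\delta/2$,
$$\Pr\bigl[y^*\in\mathcal Y_{u^*}(x)\setminus\mathcal Y_{u^\circ}(x)\bigr]=O(\gamma).$$

*Some available triple is good.* Suppose that $(u^*,v^*)$ predicts $y^*$ and that $y^*\in\mathcal Y_{u^\circ}(x)$. The triple $(u^\circ,u^*,v^*)$ selects from a subset of $\mathcal Y_{u^*}(x)$ that contains $y^*$, using the same costs and tie order. It therefore also predicts $y^*$. Its error is at most $\eta+O(\gamma)$.

*The second stage generalizes.* Condition on $S_1$, and fix $u_1\in U$ and $x$. The trajectory of $u_1$ is now fixed. The first step at which $u_2$ leaves it is determined by the signs of at most $b\tau$ forms in $u_2$. The ranking of $\mathcal Y_{u_1}(x)$ is determined by the signs of at most $(1+b\tau)^2$ forms in $v$. The available triples therefore have at most
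$$|U|\,(2emb\tau/d)^d\,\bigl(2em(1+b\tau)^2/d\bigr)^d$$
prediction vectors on $m$ inputs. By (F2), with probability at least $1-\delta/2$ the returned triple has error at most $\eta+O(\sqrt{\eta\gamma}+\gamma)$.

For the ordered space, apply Proposition 1 with $b\le Tq$ and $\tau\le T$. □

If the distribution is realizable, the proof uses only one element of $U$: a heuristic that generates every target in $S_1$. The first stage then reduces to satisfying linear ranking constraints along the paths to the targets.

## 5. Comparison to Related Work

The LDS space and the analysis of its target depth are due to Doppa, Fern, and Tadepalli (2012). Taking discrepancies in order goes back to the tree search of Harvey and Ginsberg (1995). Doppa et al. (2014) prove that two functions are more expressive than one and that finding a consistent pair is NP-hard. To our knowledge, the effect of these spaces on sample complexity has not been determined before.

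Counting comparisons is standard in data-driven algorithm design. Gupta and Roughgarden (2017) obtain logarithmic bounds for single-parameter local search with moves of bounded size, and the flipbit case of Theorem 1 is the same idea. Balcan, Prasad, Sandholm, and Vitercik (2022) give bounds for tree search that are polynomial in the depth. Sakaue and Oki (2022) treat heuristics with one free value per vertex. These are all uniform convergence bounds. By Theorem 4, no such bound for pairs with arbitrary features can be sublinear in the depth, whereas Theorem 5 is logarithmic.

Autoregressive learning raises a related issue. Observing only the final token can cost a factor linear in the number of steps (Joshi et al., 2025), while observing the full trace removes the dependence (Hanneke, Mehalel, & Moran, 2026; Li, 2026). The full-trace results do not apply here. A target reveals at most a prefix of the trajectory, and the unobserved remainder affects the prediction.

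Pabbaraju (2026) expresses optimal multiclass sample complexity through the DS dimension. That result leaves open the value of the dimension for a given class and the form an optimal predictor can take. Daniely and Shalev-Shwartz (2014) first showed that optimal multiclass learners may have to be improper, using a class of Daniely, Sabato, Ben-David, and Shalev-Shwartz (2011). Theorems 3 and 4 realize their mechanism inside greedy search. Algorithm 1 builds on two ideas: restricting labels to a learned list (Brukhim, Carmon, Dinur, Moran, & Yehudayoff, 2022), and building a cover from a first sample (Hopkins, Kane, Lovett, & Mahajan, 2022). Our observation is that, in a tree, one more linear heuristic supplies the list.

Reading many bits from one weight is a classical lower-bound technique (Bartlett, Maiorov, & Meir, 1998; Koiran & Sontag, 1998). The new part of Theorem 2 is that greedy descent on pairwise features can perform the extraction and then erase its work. Proposition 2 adapts the logarithmic lower bound for multi-instance learning (Sabato & Tishby, 2012).

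## 6. Summary and Future Work

We determined the sample complexity of greedy $\mathcal{HC}$-Search in the settings of Table 1. Spaces with identical target depths can differ exponentially in the data they require. Ordering the discrepancies and adding a second heuristic gives the optimal logarithmic rate for all features and classifiers.

These are worst-case statistical results. The lower bounds that are linear in $T$ use weights with about $T\log q$ bits. This is unavoidable, since there are only $2^{2dw}$ pairs with $w$-bit weights. We do not give an efficient implementation of the second stage of Algorithm 1, and Theorem 5 concerns exact-match error. Natural next steps are to find a tractable surrogate for that stage, to treat Hamming loss under noise, and to test the approach empirically.

## Appendix A. Digit Extraction

Let the *digits* be $0,1,\dots,Q$, in this tie-breaking order, with $Q\ge2^p-1$.

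**Lemma 2.** *Let $0<\theta<1$. Let $1=\sigma_0\ge\sigma_1\ge\dots\ge\sigma_n$ be powers of two with $\sigma_{t-1}/\sigma_t\le2^p$. For $t=1,\dots,n$, let $a_t$ be the smallest digit $a$ that minimizes*
$$-a\Bigl(\theta-\sum_{s<t}\sigma_sa_s\Bigr)+\sigma_t\frac{a(a+1)}2. \tag{1}$$
*Then $\sum_{s\le t}\sigma_sa_s$ is the largest multiple of $\sigma_t$ strictly below $\theta$.*

*Proof.* Put $R_t=\theta-\sum_{s\le t}\sigma_sa_s$. The sum is a multiple of $\sigma_t$, so it suffices to show that $R_t\in(0,\sigma_t]$. This holds for $t=0$. Passing from $a-1$ to $a$ changes (1) by $\sigma_ta-R_{t-1}$. The smallest minimizer is therefore $\lceil R_{t-1}/\sigma_t\rceil-1$, which by induction lies between $0$ and $2^p-1$. This choice gives $R_t\in(0,\sigma_t]$. □

Define $\operatorname{bit}_\ell(\theta)=(\lceil2^\ell\theta\rceil-1)\bmod2$. Index the coordinates of $\mathbb R^d$ by $0,\dots,d-1$, with unit vectors $e_j$. Given bits $\omega_{j\ell}$ for $1\le j<d$ and $1\le\ell\le L$, set
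$$u^\omega=(1,\theta_1,\dots,\theta_{d-1}),\qquad\theta_j=\sum_{\ell=1}^L\omega_{j\ell}2^{-\ell}+2^{-L-1}.$$
Then $\operatorname{bit}_\ell(\theta_j)=\omega_{j\ell}$.

## Appendix B. Lower Bounds for Window Two

We first describe the idea. Even positions are memory cells, which the search fills from right to left with digits of a weight. Odd positions carry each proposed digit past the cells already filled, so that pairwise features can evaluate (1). The last cell receives the requested bit. The search then erases all the other cells.

### B.1 The Construction

The labels are a blank $\bot$, a marker $E$, and the digits $0,\dots,q-3$. Put
$$p=\lfloor\log_2(q-2)\rfloor,\qquad n=\lfloor\min(\tau,T)/2\rfloor\ge2,\qquad L=p(n-1)+1.$$

**Classifier.** At position 1 it predicts $\bot$. At an even position it predicts $E$ if the previous label is $E$, and $\bot$ otherwise. At an odd position $i\ge3$ it copies $y_{i-2}$, unless that label is $\bot$, in which case it copies $y_{i-1}$.

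Name the first $2n$ labels, from left to right,
$$z_n,\ a_n,\ z_{n-1},\ a_{n-1},\ \dots,\ z_1,\ a_1.$$
We call the $a_t$ *cells* and the $z_t$ *carriers*. As shorthand, let $z_0=z_1$ if $z_1\ne\bot$, and $z_0=a_1$ otherwise. For $\beta\in\{0,1\}$, let $y^\beta=(E,\beta,E,E,\dots,E)$. Since $D(y^\beta)=\{(1,E),(2,\beta)\}$, both outputs have depth two.

**Control term.** Let $V(y)$ count the following *violations*:

1. $a_t=E$ and $z_t\ne E$;
2. $a_t=\bot$ and $z_{t-1}=E$, for $t\ge2$;
3. $z_n=a_n=E$.

Define
$$G(y)=(n+2)^2V(y)-\sum_{t=1}^n(n+2-t)\mathbf 1[a_t\ne\bot]-\mathbf 1[z_n=E]-\sum_{t<n}\mathbf 1[a_t=E].$$
We call the subtracted terms *rewards*. They total less than $(n+2)^2$, so an output with a violation has $G>0$. The initial output is all blank and has $G=0$. Both $y^0$ and $y^1$ collect every reward without a violation, so both minimize $G$.

**Arithmetic term.** The inputs are pairs $(j,\ell)$ with $1\le j<d$ and $1\le\ell\le L$. For such an input, put $\sigma_t=2^{-\min(pt,\ell-1)}$ for $t<n$, and $\sigma_n=2^{-\ell}$. These scales satisfy the conditions of Lemma 2, and $\sigma_{n-1}=2\sigma_n$.

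For digits $z$ and $a$, let $g(z,a)=za$ and $g(\bot,a)=a(a+1)/2$. Let $g$ vanish on all other pairs. Let $\operatorname{val}(z)$ equal $z$ for a digit and zero otherwise. Define
$$\Phi_{\mathcal H}((j,\ell),y)=\Bigl(5nq^2G(y)+\sum_{t=1}^n\sigma_tg(z_t,a_t)\Bigr)e_0-\operatorname{val}(z_0)\,e_j.$$
Each summand involves at most two adjacent labels, so these features have order one.

**Lemma 3.** *Let $u_0=1$ and $u_j=\theta\in(0,1)$. On input $(j,\ell)$, the first $2n$ steps of greedy search in the LDS space generate exactly one minimizer of $G$, namely $y^\beta$ with $\beta=\operatorname{bit}_\ell(\theta)$.*

*Proof.* We have $\mathcal H=5nq^2G+F$, where
$$F=-\theta\operatorname{val}(z_0)+\sum_t\sigma_tg(z_t,a_t).$$
Since $G$ is an integer and $|F|\le2nq^2$, each step minimizes $G$ first and $F$ second.

*Filling.* Suppose that before step $t\le n+1$, the pinned positions are exactly $a_1,\dots,a_{t-1}$ and all hold digits. Then the other cells are blank, no $E$ occurs, and $G\le0$. Moves beyond position $2n$ leave $G$ unchanged. The other moves are of four kinds.

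- A move that writes a digit or a blank creates no $E$, and so changes no cell at another position. It lowers $G$ only if it fills a blank cell $a_s$, and then it lowers $G$ by $n+2-s$.
- Writing $E$ in a cell causes violation 1.
- Writing $E$ in $z_s$ with $s<n$ causes violation 2 if $a_{s+1}$ is blank. Otherwise all cells to its right are pinned, and no reward changes.
- Writing $E$ in $z_n$ causes violation 3 if $t\le n$, because the unpinned cell $a_n$ becomes $E$. If $t=n+1$, it causes no violation and lowers $G$ by one.

For $t\le n$, the search therefore writes a digit $a$ in $a_t$. After this move, $z_t=\bot$ and $z_{t-1}=\dots=z_0=a$. Hence
$$F=-\theta a+a\sum_{s<t}\sigma_sa_s+\sigma_t\frac{a(a+1)}2,$$
which is (1). By Lemma 2 at steps $n-1$ and $n$, we obtain $a_n=\operatorname{bit}_\ell(\theta)=\beta$. At step $n+1$, the only move that lowers $G$ writes $E$ in $z_n$. All carriers then become $E$.

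*Erasing.* Every cell is now pinned, and so changes only when it is overridden. The remaining rewards are those for $a_t=E$ with $t<n$. The moves that lower $G$ are therefore exactly those that write $E$ in one of these cells, and they cause no violation. After $n-1$ such moves the output is $y^\beta$.

Each of the $2n$ steps chooses a successor of least $G$ and strictly lowers $G$. Thus no minimizer of $G$ is generated before the last step, and in that step only one move lowers $G$. □

### B.2 Proof of Theorem 2

Take the single cost feature $\Phi_{\mathcal C}=G$, with weight one. By Lemma 3, the first minimizer of $G$ that $u^\omega$ generates on input $(j,\ell)$ is $y^{\omega_{j\ell}}$. This output is therefore the prediction for every $\tau\ge2n$. The $(d-1)L=\Omega(d\min(\tau,T)\log q)$ inputs are shattered, and Lemma 1 applies. □

### B.3 Proof of Theorem 3

Here $\tau=2n$. We keep the same classifier and use a single cost feature, with weight $v$. There are two kinds of input.

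A *query* $(j,\ell,\beta)$ has the heuristic features of $(j,\ell)$. Its cost feature is $-1$ on $y^\beta$, zero on the initial output, and $1$ elsewhere. Its target is the initial output.

A *test* $x_w$ is indexed by a vector $w\in\{e_j,\ e_0-e_j:1\le j<d\}$, and has $\Phi_{\mathcal H}(x_w,y)=-\mathbf 1[y_2=0]\,w$. Its target is the output of the state $\{(2,0),(4,0)\}$. Its cost feature is $-1$ on the target and zero elsewhere.

If $u\cdot w>0$, the first move on $x_w$ is $(2,0)$, and the second step generates the target in either space. If $u\cdot w\le0$, search in the LDS space always moves at position 1, since these moves attain the least value $\mathcal H=0$ and win ties. The target requires pins at both positions 2 and 4, so it is never generated. Thus a linear pair is correct on $x_w$ in the LDS space exactly when $u\cdot w>0$ and $v>0$.

In Lemma 1, assign the query $(j,\ell,1-\omega_{j\ell})$ to index $(j,\ell)$, and let the background be uniform over the tests. The pair $(u^\omega,1)$ passes all tests in both spaces. On these queries it never generates the output of cost $-1$. In the LDS space this follows from Lemma 3. In the ordered space, the first move pins position $2n$, after which position 1 stays blank. Hence $\mathcal D_\omega$ is realizable in both spaces, and (b) follows from Theorem 1(b).

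For (a), consider any linear pair in the LDS space and a coordinate $j$.

- If the pair fails one of the two tests for $j$, that test contributes error $(1-\lambda)/(2(d-1))\ge\lambda/(d-1)$. This is at least the total mass of the queries for $j$, so the bits $\omega'_{j\ell}$ can be chosen arbitrarily.
- Otherwise, $0<u_j<u_0$ and $v>0$. Set $\omega'_{j\ell}=\operatorname{bit}_\ell(u_j/u_0)$. If $\omega'_{j\ell}\ne\omega_{j\ell}$, then Lemma 3 applied to $u/u_0$ shows that the output of negative cost is generated. The pair therefore errs on the query.

The hypothesis of Lemma 1 holds with $N=(d-1)L$. □

## Appendix C. Proof of Theorem 4

Use the labels $\bot,0,\dots,q-2$ and the classifier that always predicts $\bot$. Put $p=\lfloor\log_2(q-1)\rfloor$, $n=\min(\tau,T)-1$, $L=pn$ and $\sigma_t=2^{-pt}$.

The inputs are queries $(j,\ell,\beta)$ with $1\le j<d$, $1\le\ell\le L$ and $\beta\in\{0,1\}$. The target of each is the all-blank initial output. Let $a_1,\dots,a_t$ be the nonblank labels of $y$, in order. For $1\le t\le n$, define
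$$\Phi_{\mathcal H}=\Bigl(a_t\sum_{s<t}\sigma_sa_s+\sigma_t\frac{a_t(a_t+1)}2\Bigr)e_0-a_te_j,$$
and let $\Phi_{\mathcal H}=0$ otherwise. Call $y$ a *decoy* if $t=n+1$ and
$$\Bigl\lfloor2^\ell\sum_{s\le n}\sigma_sa_s\Bigr\rfloor\bmod2=\beta. \tag{2}$$
The single cost feature is zero on the initial output, $-1$ on decoys, and $1$ elsewhere.

In Lemma 1, assign the query $(j,\ell,1-\omega_{j\ell})$ to index $(j,\ell)$. The background is one input $x_0$ with $\Phi_{\mathcal H}\equiv0$. Its target consists of $n+1$ zeros followed by blanks. Its cost feature is $-1$ on the target and zero elsewhere.

Consider any heuristic that is a function of the features. On a query, the features ignore where the nonblank labels stand. By the tie rule, the first $n$ moves pin positions $1,\dots,n$ in order. The features seen in these steps do not depend on $\ell$ or $\beta$, so the digits chosen depend only on $j$. Let $\omega'_{j\ell}$ be the left side of (2) for these digits. A search of at least $n+1$ steps generates a decoy exactly when $\beta=\omega'_{j\ell}$.

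For $u^\omega$, Lemma 2 gives $\omega'=\omega$. The pair $(u^\omega,1)$ therefore meets no decoy and is correct on all queries of $\mathcal D_\omega$. On $x_0$, the tie rule leads it to the target. Thus $\mathcal D_\omega$ is realizable.

Now take any pair and any time bound. If the pair errs on $x_0$, its error is at least $1-\lambda\ge\lambda$, as Lemma 1 requires. Otherwise its time bound is at least $n+1$, and $\mathcal C$ strictly prefers the feature vector $(0,-1)$ to $(0,0)$. These are the feature vectors of a decoy and of the initial output. The pair then errs on the query for $(j,\ell)$ whenever $\omega'_{j\ell}\ne\omega_{j\ell}$. Lemma 1 applies with $N=(d-1)pn$. □

## Appendix D. Proof of Proposition 2

Use the labels $\bot,1,\dots,q-1$ and the classifier that always predicts $\bot$. Let $L=\lfloor\log_2((T-3)(q-1))\rfloor$. Choose $2^L$ position-label pairs with positions in $\{3,\dots,T-1\}$ and nonblank labels, and number them $c=0,\dots,2^L-1$.

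The inputs are $(j,\ell)$ with $1\le j\le\lfloor(d-1)/2\rfloor$ and $1\le\ell\le L$. Consider the weights $u=(1,\theta_1,\theta_1^2,\theta_2,\theta_2^2,\dots)$, for integers $0\le\theta_j<2^L$. On input $(j,\ell)$, let $\mathcal H$ be the sum of the following contributions, each linear in $u$:

- zero for a blank, and for any label at position $T$;
- $-1/4$ for label 1 at position 1;
- $(\theta_j-c)^2-1/2$ for the pair numbered $c$, if the $\ell$th binary digit of $c$ is one;
- $1$ in every other case.

Let $y^0$ be all blank and let $y^1=(1,1,\bot,\dots,\bot)$. Give them costs $0$ and $-1$ respectively, and give every other output cost $1$. The prediction is $y^1$ if it is generated, and $y^0$ otherwise.

If the $\ell$th binary digit of $\theta_j$ is zero, the only negative contribution is at position 1. The first move is $(1,1)$, and the second step generates $y^1$.

If that digit is one, the first move is the pair numbered $\theta_j$. In the ordered space this pin is permanent, so $y^1$ is never generated. In the LDS space, a move at position $T$ always leaves $\mathcal H$ unchanged, so the search never increases $\mathcal H$. It therefore keeps this pin and leaves position 2 blank. Every visited output differs from $y^1$ in at least two positions, and again $y^1$ is never generated.

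The $\lfloor(d-1)/2\rfloor L=\Omega(d\log(Tq))$ inputs are thus shattered, and Lemma 1 applies. □

## References

Balcan, M.-F., Prasad, S., Sandholm, T., & Vitercik, E. (2022). Improved Sample Complexity Bounds for Branch-and-Cut. In *CP*. arXiv:2111.11207.

Bartlett, P. L., Maiorov, V., & Meir, R. (1998). Almost Linear VC-Dimension Bounds for Piecewise Polynomial Networks. *Neural Computation*, *10*(8).

Boucheron, S., Bousquet, O., & Lugosi, G. (2005). Theory of Classification: A Survey of Some Recent Advances. *ESAIM: Probability and Statistics*, *9*.

Brukhim, N., Carmon, D., Dinur, I., Moran, S., & Yehudayoff, A. (2022). A Characterization of Multiclass Learnability. In *FOCS*.

Daniely, A., Sabato, S., Ben-David, S., & Shalev-Shwartz, S. (2011). Multiclass Learnability and the ERM Principle. In *COLT*.

Daniely, A., & Shalev-Shwartz, S. (2014). Optimal Learners for Multiclass Problems. In *COLT*.

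Doppa, J. R., Fern, A., & Tadepalli, P. (2012). Output Space Search for Structured Prediction. In *ICML*.

Doppa, J. R., Fern, A., & Tadepalli, P. (2014). HC-Search: A Learning Framework for Search-based Structured Prediction. *JAIR*, *50*, 369–407.

Gupta, R., & Roughgarden, T. (2017). A PAC Approach to Application-Specific Algorithm Selection. *SIAM Journal on Computing*, *46*(3).

Hanneke, S., Mehalel, I., & Moran, S. (2026). Sample Complexity of Autoregressive Reasoning: Chain-of-Thought vs. End-to-End. arXiv:2604.12013.

Harvey, W. D., & Ginsberg, M. L. (1995). Limited Discrepancy Search. In *IJCAI*.

Hopkins, M., Kane, D. M., Lovett, S., & Mahajan, G. (2022). Realizable Learning Is All You Need. In *COLT*.

Joshi, N., Vardi, G., Block, A., Goel, S., Li, Z., Misiakiewicz, T., & Srebro, N. (2025). A Theory of Learning with Autoregressive Chain of Thought. In *COLT*.

Koiran, P., & Sontag, E. D. (1998). Vapnik-Chervonenkis Dimension of Recurrent Neural Networks. *Discrete Applied Mathematics*, *86*(1).

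Li, Z. (2026). The Optimal Sample Complexity of Learning Autoregressive Chain-of-Thought. arXiv:2607.07423.

Pabbaraju, C. (2026). The Optimal Sample Complexity of Multiclass and List Learning. arXiv:2604.24749.

Sabato, S., & Tishby, N. (2012). Multi-Instance Learning with Any Hypothesis Class. *JMLR*, *13*.

Sakaue, S., & Oki, T. (2022). Sample Complexity of Learning Heuristic Functions for Greedy-Best-First and A* Search. In *NeurIPS*.
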